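\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\mleq}{\preccurlyeq}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\X}{\mathcal X}
\newcommand{\MI}{\mathcal I}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{From fixed to random design in regression with bounded covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
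We compare regression with fixed and random design, for arbitrary estimators, when the covariates lie in a ball of radius $R$ of a Hilbert space.
First, we construct a rule that extends fitted values to new points, and that depends neither on the distribution nor on the fitting method.
If the regression function is $\langle\theta,\cdot\rangle$ and the fit uses a fixed fraction of the $n$ observations, the root mean squared prediction error exceeds the in-sample one by at most $O(R\norm{\theta}/\sqrt n)$.
Second, for a linear model with Gaussian noise and known design distribution, regression and the Gaussian sequence model have the same attainable risk functions, up to factors arbitrarily close to one on the risk and the noise level, and an additive term $O(R^2\norm{\theta}^2/n)$.
For every convex parameter set of radius $B$, the two minimax risks therefore agree to first order once they are large compared with $R^2B^2/n$, and so do their distribution-free versions.
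These bounds contain no dimension and no logarithm. We show that a logarithm does become necessary if one estimator must match the minimax risk of each unknown design.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Consider independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$, where $X$ has law $P$ on a separable Hilbert space $\HH$ and $\E Y^2<\infty$.
The space $\HH$ may be $\R^d$ or the feature space of a kernel.
Write $f^*(x)=\E[Y|X=x]$ and $f_\theta(x)=\langle\theta,x\rangle$.
A \emph{fit} on the first $m$ observations is a measurable function $v\in\R^m$ of these observations, and a \emph{predictor} is a function $\wh f:\HH\to\R$ built from the sample. Their respective errors are
\begin{equation}
\label{eq:errors}
\mathcal E_{\mathrm{in}}(v)=\E\bigg[\frac1m\sum_{i=1}^m\big(v_i-f^*(X_i)\big)^2\bigg],
\qquad
\mathcal E(\wh f)=\E\int(\wh f-f^*)^2\,\mathrm dP .
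\end{equation}
The in-sample error $\mathcal E_{\mathrm{in}}$ is the object of fixed-design theory, which provides sharp bounds for a great many methods. The prediction error $\mathcal E$ is the object of statistical learning.

One usually passes from the first to the second by showing that empirical and population norms are uniformly close.
For covariates bounded by $R$, Rudelson's inequality~\cite{rudelson} does so at the cost of a logarithm.
Mourtada and Rosasco~\cite{mr} showed that ridge regression does not pay this cost: it satisfies the usual fixed-design bound, up to constants, as soon as its penalty is at least of order $R^2/n$.
Their proof uses the closed form of the ridge estimator. This leaves open whether the phenomenon belongs to ridge regression or to the regression problem.

We show that it belongs to the problem. Theorem~\ref{thm:extension} turns \emph{any} fit $v$ into a predictor $\wh f$ such that, when $\norm X\leq R$ and $f^*=f_\theta$,
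\begin{equation}
\label{eq:intro}
\mathcal E(\wh f)^{1/2}\leq\mathcal E_{\mathrm{in}}(v)^{1/2}+R\norm\theta\Big(\frac1{\sqrt m}+\frac1{\sqrt{n+1-m}}\Big).
\end{equation}
The rule has no tuning parameter besides $m$, does not use $P$, and requires nothing further of the noise. The theorem also covers nonlinear $f^*$.

For a linear model with Gaussian noise, we then compare regression in both directions with the Gaussian sequence model, in which the empirical covariance is replaced by its expectation.
When $P$ is known, the comparison holds for every finitely supported prior (Theorem~\ref{thm:bayes}) and every estimator (Theorem~\ref{thm:transfer}).
It holds for the minimax risk of every bounded parameter set, both for known $P$ and in the worst case over unknown $P$ (Theorem~\ref{thm:minimax}).
Section~\ref{sec:lower} shows that the additive terms have the right order in $R$, $\norm\theta$ and $n$, and exhibits a task for which the logarithm cannot be avoided.

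The common ingredient is Lemma~\ref{lem:bures}, which bounds the distance between the square roots of the empirical and population covariances after a suitable rotation.
Its proof takes from~\cite{mr,mg} the combination of exchangeability and operator convexity.

\paragraph*{Notation.}
We write $\norm\cdot_P$ for the norm of $L^2(P)$, $\norm\cdot_{\mathrm F}$ for the Frobenius norm and $\mleq$ for the positive semi-definite order. A scalar added to a matrix stands for that multiple of the identity.
For a finite set $J$ and $u\in\R^J$, let $|u|_J^2=|J|^{-1}\sum_{i\in J}u_i^2$; the space $\R^J$ carries this norm.
A \emph{contraction} is a linear map of norm at most one.

\section{From in-sample error to prediction error}
\label{sec:extension}

\paragraph*{Assumption.}
This section uses a single condition, which holds for instance for the features of a bounded kernel.

\begin{assumption}
\label{ass:bounded}
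Almost surely, $\norm X\leq R$.
\end{assumption}

\paragraph*{Square roots of covariance matrices.}
By concavity, $\E\,\tr(T^{1/2})\leq\tr((\E T)^{1/2})$ for a random positive semi-definite matrix $T$. We begin with a reverse inequality.

\begin{lemma}
\label{lem:sqrt}
Let $Z_1,\dots,Z_m$ be bounded random vectors in $\R^d$ and $T=m^{-1}\sum_iZ_iZ_i^\top$.
Suppose that $A=(\E T)^{1/2}$ is invertible and that $\E[T|Z_i]\mleq A^2+K$ for all $i$, where $K$ is a fixed positive semi-definite matrix. Then
\[
\E\,\tr(T^{1/2})\geq\tr(A)-\tfrac12\tr(A^{-1}K).
\]
\end{lemma}

\begin{proof}
For $t>0$,
\[
\tr(T^{1/2})\geq\tr\big(T(T+t)^{-1/2}\big)=\frac1m\sum_{i=1}^m\langle(T+t)^{-1/2}Z_i,Z_i\rangle .
\]
For each $z$, the map $S\mapsto\langle S^{-1/2}z,z\rangle$ is convex and nonincreasing (Lemma~\ref{lem:convexity}).
By Jensen's inequality given $Z_i$, the $i$-th term therefore has expectation at least $\E\langle(A^2+K+t)^{-1/2}Z_i,Z_i\rangle$.
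Averaging over $i$ and letting $t\to0$ gives
\[
\E\,\tr(T^{1/2})\geq\tr(A^2C^{-1}),\qquad C=(A^2+K)^{1/2}.
\]
Expanding $\tr[(C-A)C^{-1}(C-A)]\geq0$ gives $\tr(A^2C^{-1})\geq2\tr(A)-\tr(C)$.
Expanding $\tr[(C-A)A^{-1}(C-A)]\geq0$ gives $2\tr(C)\leq\tr(A)+\tr(A^{-1}C^2)=2\tr(A)+\tr(A^{-1}K)$.
These three inequalities prove the claim.
\end{proof}

For positive semi-definite $d\times d$ matrices $S,S',Q$, define
\begin{equation}
\label{eq:dq}
d_Q(S,S')=\min_{U\text{ orthogonal}}\norm{(US^{1/2}-S'^{1/2})Q^{1/2}}_{\mathrm F}.
\end{equation}
For $Q$ the identity, this is the Bures--Wasserstein distance~\cite{bjl}.
Inverting and composing orthogonal matrices shows that $d_Q$ is symmetric and satisfies the triangle inequality.
Since $\max_U\tr(UD)=\tr[(D^\top D)^{1/2}]$ by the singular value decomposition of $D$, we have
\begin{equation}
\label{eq:dq-formula}
d_Q(S,S')^2=\tr(SQ)+\tr(S'Q)-2\,\tr\big[(S'^{1/2}QSQS'^{1/2})^{1/2}\big].
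\end{equation}

\begin{lemma}
\label{lem:bures}
Let $X_1,\dots,X_m$ be bounded random vectors in $\R^d$, $\wh\Sigma=m^{-1}\sum_iX_iX_i^\top$ and $\Sigma=\E\wh\Sigma$.
Suppose that $\E[\wh\Sigma|X_i]\mleq\Sigma+\lambda$ for all $i$, for some $\lambda\geq0$. Then, for every fixed positive semi-definite $Q$,
\[
\E\,d_Q(\wh\Sigma,\Sigma)^2\leq\lambda\,\tr(Q).
\]
If $\norm{X_i}\leq R$, the hypothesis holds with $\lambda=R^2/m$, both for independent vectors and for vectors drawn uniformly without replacement from a finite list.
\end{lemma}

\begin{proof}
The $X_i$ lie in the range of $\Sigma$. By~\eqref{eq:dq-formula}, compressing $Q$ to this range leaves $d_Q(\wh\Sigma,\Sigma)$ unchanged, and it does not increase $\tr(Q)$.
We may thus assume that $\Sigma$ is invertible and, by continuity, that $Q$ is invertible.
Apply Lemma~\ref{lem:sqrt} to $Z_i=\Sigma^{1/2}QX_i$, for which
\[
T=\Sigma^{1/2}Q\wh\Sigma Q\Sigma^{1/2},\qquad A=\Sigma^{1/2}Q\Sigma^{1/2},\qquad K=\lambda\,\Sigma^{1/2}Q^2\Sigma^{1/2}.
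\]
By~\eqref{eq:dq-formula},
$\E\,d_Q(\wh\Sigma,\Sigma)^2=2\tr(A)-2\E\,\tr(T^{1/2})\leq\tr(A^{-1}K)=\lambda\tr(Q)$.

For the last assertion, note that $X_iX_i^\top\mleq R^2$, so it suffices to check that $\sum_{j\neq i}\E[X_jX_j^\top|X_i]\mleq m\Sigma$.
This is clear under independence, or if $m=1$.
When sampling from a list of length $N\geq m\geq2$, condition on the position of $X_i$ in the list. The sum is then at most $\frac{m-1}{N-1}N\Sigma\mleq m\Sigma$.
\end{proof}

\paragraph*{Extending fitted values.}
Fix $1\leq m\leq n$ and let
\[
N=n+1,\qquad k=N-m,\qquad\kappa=m^{-1/2}+k^{-1/2}.
\]
Split $N$ points at random into two groups of sizes $m$ and $k$. The next lemma maps values on the first group to values on the second. It does not amplify any vector, and it nearly reproduces each linear function.

\begin{lemma}
\label{lem:finite}
Let $x_1,\dots,x_N\in\HH$ and $r=\max_i\norm{x_i}$. For $J\subset\{1,\dots,N\}$, let $E_J\theta=(\langle\theta,x_i\rangle)_{i\in J}$.
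There is a family of contractions $A_J:\R^J\to\R^{J^c}$, indexed by the subsets of size $m$, such that for $J$ uniform among these subsets,
\begin{equation}
\label{eq:finite}
\E_J\,|A_JE_J\theta-E_{J^c}\theta|_{J^c}^2\leq\kappa^2r^2\norm\theta^2\qquad\text{for all }\theta\in\HH .
\end{equation}
\end{lemma}

\begin{proof}
We may replace $\HH$ by the span of the $x_i$, identified with $\R^d$.
For a family $A$ of contractions, write the left-hand side of~\eqref{eq:finite} as $\langle G(A)\theta,\theta\rangle$ with $G(A)$ symmetric.
Let $\mathcal Q$ be the set of positive semi-definite matrices of trace one.
The continuous function $\tr(G(A)Q)$ is convex in $A$ and linear in $Q\in\mathcal Q$, and both variables range over compact convex sets.
By the minimax theorem, it suffices to find for each $Q\in\mathcal Q$ a family $A^Q$ with
\begin{equation}
\label{eq:dual}
\tr(G(A^Q)Q)\leq\kappa^2r^2 .
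\end{equation}

Let $S_J=|J|^{-1}\sum_{i\in J}x_ix_i^\top$ and $S=N^{-1}\sum_{i\leq N}x_ix_i^\top$.
Lemma~\ref{lem:bures} gives $\E_Jd_Q(S_J,S)^2\leq r^2/m$ and $\E_Jd_Q(S_{J^c},S)^2\leq r^2/k$. Hence $\E_Jd_Q(S_J,S_{J^c})^2\leq\kappa^2r^2$.
Let $U_J$ attain the minimum defining $d_Q(S_J,S_{J^c})$.

Since $|E_J\theta|_J=\norm{S_J^{1/2}\theta}$ for all $\theta$, and likewise for $J^c$, there are contractions $C_J:\R^J\to\R^d$ and $C'_J:\R^d\to\R^{J^c}$ with $C_JE_J=S_J^{1/2}$ and $C'_JS_{J^c}^{1/2}=E_{J^c}$.
The contraction $A_J^Q=C'_JU_JC_J$ satisfies
\[
|A^Q_JE_J\theta-E_{J^c}\theta|_{J^c}\leq\norm{(U_JS_J^{1/2}-S_{J^c}^{1/2})\theta}.
\]
Squaring, summing over the columns $\theta$ of $Q^{1/2}$ and averaging over $J$ yields~\eqref{eq:dual}.
\end{proof}

The families of contractions satisfying~\eqref{eq:finite} form a nonempty compact convex set. Let $A(x_1,\dots,x_N)$ be its unique element minimizing the sum of the squared entries of all the $A_J$.
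By uniqueness, relabeling the points relabels this family in the same way.
It is enough to test~\eqref{eq:finite} on linear combinations of the $x_i$, so the set depends only on their Gram matrix, and has a closed graph as a function of this matrix. The selected element is therefore measurable, by the measurable maximum theorem~\cite[Chapter~18]{ab}.

Given a fit $v\in\R^m$, we define its \emph{extension} by
\begin{equation}
\label{eq:extension}
\wh f(x)=\big(A_{J_0}(X_1,\dots,X_n,x)\,v\big)_{n+1},\qquad J_0=\{1,\dots,m\}.
\end{equation}
This is a linear combination of $v_1,\dots,v_m$ with weights that depend only on the covariates. The responses $Y_{m+1},\dots,Y_n$ are not used.

\begin{theorem}
\label{thm:extension}
Under Assumption~\ref{ass:bounded}, for every $1\leq m\leq n$ and every fit $v$ on the first $m$ observations, the extension~\eqref{eq:extension} satisfies
\begin{equation}
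\label{eq:main}
\mathcal E(\wh f)^{1/2}\leq\mathcal E_{\mathrm{in}}(v)^{1/2}+\inf_{\theta\in\HH}\Big\{2\norm{f^*-f_\theta}_P+\kappa R\norm\theta\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Let $X_{n+1}\sim P$ be independent of the sample and $A=A_{J_0}(X_1,\dots,X_{n+1})$.
For a function $h$, write $h_0$ and $h_1$ for the vectors of its values at the points indexed by $J_0$ and $J_0^c$.
The last $k$ covariates are exchangeable given the first $m$ observations, and permuting them permutes the rows of $A$. Thus
\[
\mathcal E(\wh f)=\E\,|Av-f^*_1|_{J_0^c}^2 .
\]
Fix $\theta$, put $g=f^*-f_\theta$, and decompose
\[
Av-f_1^*=A(v-f_0^*)+Ag_0-g_1+\big(A(f_\theta)_0-(f_\theta)_1\big).
\]
As $A$ is a contraction, the first three terms have root mean squared norms at most $\mathcal E_{\mathrm{in}}(v)^{1/2}$, $\norm g_P$ and $\norm g_P$.
The last term involves only the covariates. By exchangeability of all $N$ of them, its mean squared norm is unchanged if $J_0$ is replaced by any subset of size $m$. By~\eqref{eq:finite}, it is therefore at most $\kappa^2R^2\norm\theta^2$.
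Minkowski's inequality concludes the proof.
\end{proof}

The family $A$ has exponentially many members, but it need not be computed.

\begin{proposition}
\label{prop:algorithm}
There is a randomized extension that satisfies~\eqref{eq:main} with $\sqrt2\kappa$ in place of $\kappa$, and whose value at a point is computed from the Gram matrix by $O(n^2)$ products and spectral or singular value decompositions of matrices of size at most $n+1$.
\end{proposition}

\begin{proof}
We run online gradient ascent~\cite{zinkevich} on $Q$, in the notation of Lemma~\ref{lem:finite}; we may assume $r>0$.
Start from any $Q_1\in\mathcal Q$. For $t=1,\dots,N^2$, draw a new uniform subset $J$, and let $G_t$ be the matrix of the quadratic form $\theta\mapsto|A_J^{Q_t}E_J\theta-E_{J^c}\theta|^2_{J^c}$.
Let $Q_{t+1}$ be the Frobenius projection of $Q_t+\gamma G_t$ onto $\mathcal Q$, with $\gamma=(\sqrt8\,r^2N)^{-1}$.

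We have $\norm{G_t}_{\mathrm F}\leq\tr(G_t)\leq2\tr(S_J)+2\tr(S_{J^c})\leq4r^2$, and $\mathcal Q$ has diameter at most $\sqrt2$. Telescoping $\norm{Q_t-Q}_{\mathrm F}^2$ gives, for every $Q\in\mathcal Q$,
\[
\frac1{N^2}\sum_t\tr\big(G_t(Q-Q_t)\big)\leq\frac1{\gamma N^2}+8\gamma r^4=\frac{4\sqrt2\,r^2}N\leq\kappa^2r^2,
\]
since $\kappa^2\geq8/N$. Moreover $\E[G_t|Q_t]=G(A^{Q_t})$. Take $Q$ of rank one and use~\eqref{eq:dual}: for an independent uniform index $t$, we get $\E\,G(A^{Q_t})\mleq2\kappa^2r^2$.

If the points are first relabeled uniformly at random, the family $A^{Q_t}$ has the relabeling property in distribution. The proof of Theorem~\ref{thm:extension} then applies, and only the member of the family corresponding to $J_0$ is needed.
\end{proof}

\section{Comparison with the Gaussian sequence model}
\label{sec:sequence}

\paragraph*{Assumption.}
We now restrict the responses in order to compare optimal risks in both directions.

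\begin{assumption}
\label{ass:gaussian}
For some $\theta\in\HH$ and a known $\sigma>0$, we have $Y=f_\theta(X)+\sigma\eps$, where $\eps$ is standard Gaussian and independent of $X$.
\end{assumption}

In the \emph{sequence model} with design $P$ and noise variance $\tau$, one observes
\[
\langle f_\theta,\varphi_j\rangle_P+\sqrt\tau\,\xi_j,\qquad j=1,2,\dots,
\]
where $(\varphi_j)$ is an orthonormal basis of $L^2(P)$ and the $\xi_j$ are independent standard Gaussians.
In $\R^d$, with $\Sigma=\E XX^\top$, this amounts to observing $\Sigma^{1/2}\theta+\sqrt\tau\,\xi$. For $\tau=\sigma^2/n$, it is what regression would become if the empirical covariance were exactly $\Sigma$.

In both models, the risk of an estimator $\wh f$ is $\E_\theta\norm{\wh f-f_\theta}_P^2$, and estimators may depend on $P$ unless stated otherwise.
For a prior $\pi$ on $\theta$, let $M_n(\pi)$ be the Bayes risk in regression with $n$ observations, and $W(\pi,\tau)$ the Bayes risk in the sequence model.

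\paragraph*{Comparison of risks.}
By Lemma~\ref{lem:bures}, the signals in the two models are close after a rotation. This is not yet enough, because a Bayes estimator can be very sensitive to its input.
The next lemma shows that the Bayes \emph{risk} is stable, provided that the noise level is allowed to move slightly.
For a random vector $V$ in $\R^d$ with finitely many values, and an independent standard Gaussian vector $\xi$, let
\[
e_V(s)^2=\E\big\|V-\E[V\,|\,V+s^{-1/2}\xi]\big\|^2,\qquad\MI_V(s)=\MI(V;V+s^{-1/2}\xi),
\]
where $\MI$ denotes mutual information. The function $e_V$ is nonincreasing, since one can always add noise. We use the identity of Guo, Shamai and Verd\'u~\cite{gsv}: $\MI_V'(s)=e_V(s)^2/2$ for $s>0$.

\begin{lemma}
\label{lem:mmse}
Let $V,V'$ be random vectors in $\R^d$ with finitely many values and $\E\norm{V-V'}^2\leq b^2$. For all $s>0$ and $\eta\in(0,1)$,
\[
e_V(s)\leq e_{V'}\big((1-\eta)s\big)+\frac{2\sqrt2\,b}\eta .
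\]
\end{lemma}

\begin{proof}
We may assume $b>0$. Let $0<t<t'$ and $h=1/t-1/t'$.
With independent standard Gaussian vectors $\xi_1,\xi_2$, set $Z_1=V'+t'^{-1/2}\xi_1$ and $Z_2=V-V'+\sqrt h\,\xi_2$.
Then $Z_1+Z_2$ is $V$ plus Gaussian noise of variance $1/t$, and $Z_1,Z_2$ are independent given $(V,V')$. Data processing and subadditivity give
\begin{equation}
\label{eq:information}
\MI_V(t)\leq\MI(V';Z_1)+\MI(V-V';Z_2)\leq\MI_{V'}(t')+\frac{b^2}{2h}=\MI_{V'}(t')+\frac{b^2\,tt'}{2(t'-t)}.
\end{equation}
Here we bounded $\MI(V-V';Z_2)$ by the mean Kullback--Leibler divergence of the conditional law of $Z_2$ from the law of $\sqrt h\,\xi_2$.
The same inequality holds with $V$ and $V'$ exchanged.

Write $e=e_V(s)$ and $e'=e_{V'}((1-\eta)s)$, and let $0<\alpha\leq\eta/2$.
Apply~\eqref{eq:information} with $(t,t')=(s,(1+\alpha)s)$, and its exchanged version with $(t,t')=((1-\eta)s,(1-\eta+\alpha)s)$.
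The two remainders sum to at most $b^2s/\alpha$, because $(1-\eta)(1-\eta+\alpha)\leq1-\alpha$. Hence
\begin{align*}
\tfrac12(\eta-\alpha)s\,e^2
&\leq\MI_V(s)-\MI_V\big((1-\eta+\alpha)s\big)\\
&\leq\MI_{V'}\big((1+\alpha)s\big)-\MI_{V'}\big((1-\eta)s\big)+b^2s/\alpha
\leq\tfrac12(\eta+\alpha)s\,e'^2+b^2s/\alpha,
\end{align*}
where the outer inequalities come from integrating the derivatives of $\MI_V$ and $\MI_{V'}$. It follows that
\[
\eta(e-e')(e+e')\leq\alpha(e+e')^2+2b^2/\alpha .
\]
If $e+e'\leq2\sqrt2\,b/\eta$, there is nothing to prove. Otherwise, take $\alpha=\sqrt2\,b/(e+e')\leq\eta/2$.
\end{proof}

\begin{theorem}
\label{thm:bayes}
Let Assumptions~\ref{ass:bounded} and~\ref{ass:gaussian} hold. Let $\pi$ be a finitely supported prior and $\rho=R(\E_\pi\norm\theta^2/n)^{1/2}$. For every $\eta\in(0,1)$,
\begin{equation}
\label{eq:bayes}
W\Big(\pi,\frac{(1-\eta)\sigma^2}n\Big)^{1/2}-\frac{4\rho}\eta
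\leq M_n(\pi)^{1/2}\leq
W\Big(\pi,\frac{\sigma^2}{(1-\eta)n}\Big)^{1/2}+\frac{4\rho}\eta .
\end{equation}
\end{theorem}

\begin{proof}
Projecting $X$ onto the span of the support of $\pi$ changes neither the likelihoods nor the functions $f_\theta$ involved, so we may assume $\HH=\R^d$.
Let $Q=\E_\pi\theta\theta^\top$ and $s=n/\sigma^2$.
Condition on the design, with empirical covariance $\wh\Sigma$. Let $b=d_Q(\wh\Sigma,\Sigma)$, with the minimum attained at $U$, and set
\[
V=\Sigma^{1/2}\theta,\qquad V'=U\wh\Sigma^{1/2}\theta,\qquad\theta\sim\pi .
\]
Then $\E_\pi\norm{V-V'}^2=b^2$ and $W(\pi,\tau)=e_V(1/\tau)^2$.

Observing the responses and observing $Z=V'+s^{-1/2}\xi$ are two Gaussian linear models with the same information matrix $s\wh\Sigma$. By sufficiency, they have the same Bayes risks.
The conditional Bayes risk in regression is thus $\beta^2=\E\norm{V-\E[V|Z]}^2$.
Subtracting the conditional expectation given $Z$ is a contraction of $L^2$, so $|\beta-e_{V'}(s)|\leq b$.
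Using Lemma~\ref{lem:mmse} in both directions, and $1+2\sqrt2/\eta\leq4/\eta$, we obtain
\[
\beta\leq e_V\big((1-\eta)s\big)+4b/\eta,\qquad e_V\big(s/(1-\eta)\big)\leq\beta+4b/\eta .
\]
It remains to take $L^2$ norms over the design. Indeed $\E\beta^2=M_n(\pi)$, and $\E b^2\leq\rho^2$ by Lemma~\ref{lem:bures}.
\end{proof}

Since the prior is arbitrary, duality turns this into a comparison of entire risk functions.

\begin{theorem}
\label{thm:transfer}
Let Assumptions~\ref{ass:bounded} and~\ref{ass:gaussian} hold, with $P$ known. Let $\delta>0$ and $\eta\in(0,1)$.
For every estimator $\wh g$ in the sequence model with noise variance $\sigma^2/((1-\eta)n)$, there is an estimator $\wh f$ in regression with $n$ observations such that
\begin{equation}
\label{eq:transfer}
\E_\theta\norm{\wh f-f_\theta}_P^2\leq(1+\delta)\,\E_\theta\norm{\wh g-f_\theta}_P^2+\frac{16(1+1/\delta)}{\eta^2}\cdot\frac{R^2\norm\theta^2}n\qquad\text{for all }\theta\in\HH .
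\end{equation}
Conversely, for every estimator $\wh g$ in regression with $n$ observations, there is an estimator $\wh f$ in the sequence model with noise variance $(1-\eta)\sigma^2/n$ that satisfies~\eqref{eq:transfer}.
\end{theorem}

\begin{proof}
In either case, let $c(\theta)$ be the right-hand side of~\eqref{eq:transfer}.
By Theorem~\ref{thm:bayes} and the inequality $(x+y)^2\leq(1+\delta)x^2+(1+1/\delta)y^2$, the Bayes risk of any finitely supported $\pi$ in the model of $\wh f$ is at most $\int c\,\mathrm d\pi$.
Within each model, the laws of the data are mutually absolutely continuous. Lemma~\ref{lem:duality} then provides $\wh f$.
\end{proof}

We finish with minimax risks over a nonempty set $\Theta\subset\HH$, in two settings.
\begin{itemize}
\item[(i)] \emph{Known design.} A law $P$ satisfying Assumption~\ref{ass:bounded} is given. Then $M_n$ and $W(\tau)$ denote the minimax risks over $\Theta$ in regression and in the sequence model.
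\item[(ii)] \emph{Distribution-free.} A nonempty Borel subset $\X$ of the ball of radius $R$ is given. Then $M_n=\inf_{\wh f}\sup_P\sup_{\theta\in\Theta}\E\norm{\wh f-f_\theta}_P^2$, where $P$ ranges over all laws on $\X$ and $\wh f$ does not depend on $P$. We let $W(\tau)$ be the supremum over these laws of the minimax risk in the sequence model with known $P$.
\end{itemize}

\begin{theorem}
\label{thm:minimax}
Let Assumption~\ref{ass:gaussian} hold, suppose that $\norm\theta\leq B$ on $\Theta$, and let $\rho=RB/\sqrt n>0$. In both settings (i) and (ii), for every $\eta\in(0,1/2]$,
\begin{equation}
\label{eq:minimax}
W\Big(\frac{(1-\eta)\sigma^2}n\Big)^{1/2}-\frac{4\rho}\eta\leq M_n^{1/2}\leq W\Big(\frac{\sigma^2}{(1-\eta)n}\Big)^{1/2}+\frac{4\rho}\eta .
\end{equation}
If in addition $\Theta$ is convex and $W_n:=W(\sigma^2/n)\geq256\rho^2$, then
\begin{equation}
\label{eq:convex}
\bigg|\sqrt{\frac{M_n}{W_n}}-1\bigg|\leq4\Big(\frac{R^2B^2}{nW_n}\Big)^{1/4}.
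\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:duality} with constant $c$, each minimax risk in setting (i) is the supremum of the Bayes risks over finitely supported priors on $\Theta$. Thus~\eqref{eq:minimax} follows from~\eqref{eq:bayes} in this setting.
Taking the supremum over $P$ gives the lower bound in setting (ii).

For the upper bound in setting (ii), let $m=\lceil(1-\eta)n\rceil$.
Given $X_1,\dots,X_m$, average the responses over equal covariates. This produces the sequence model with noise variance $\sigma^2/m$ whose design is the empirical measure, which is a law on $\X$.
For each design, there is hence a fit with conditional in-sample error at most $W(\sigma^2/m)$ for all $\theta\in\Theta$.

To make the choice measurable, partition $\X^m$ into countably many Borel cells of small diameter. On each cell, use the fit associated with one of its points, truncated to $[-RB,RB]^m$.
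The mean response vectors of two designs in a cell are close, uniformly over $\Theta$, and the loss is bounded. This therefore adds an arbitrarily small amount to the error.
Theorem~\ref{thm:extension} now gives $M_n^{1/2}\leq W(\sigma^2/m)^{1/2}+\kappa RB$. We conclude because $W$ is nondecreasing and $\min(m,k)\geq\eta n$, so that $\kappa RB\leq2\rho/\sqrt\eta$.

Finally, let $\Theta$ be convex, $\theta_0\in\Theta$ and $a\in(0,1]$. The set $\theta_0+\sqrt a(\Theta-\theta_0)$ is contained in $\Theta$, so scaling gives $W(a\tau)\geq aW(\tau)$.
For $\eta\leq1/2$ we have $(1-\eta)^{-1/2}\leq1+\eta$ and $(1-\eta)^{1/2}\geq1-\eta$. Hence~\eqref{eq:minimax} implies $|M_n^{1/2}-W_n^{1/2}|\leq\eta W_n^{1/2}+4\rho/\eta$.
Choose $\eta=2(\rho^2/W_n)^{1/4}$.
\end{proof}

\section{Lower bounds}
\label{sec:lower}

Throughout this section, Assumption~\ref{ass:gaussian} holds and $(u_j)$ is the canonical basis of $\R^d$.
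We first show that the additive terms above cannot be of smaller order. We also show that the factor $1/\eta$ in the upper bound of Theorem~\ref{thm:bayes} is optimal, so that some change in the noise level is unavoidable there.

\begin{proposition}
\label{prop:sharp}
(a) For all $n,R,B$, there is a design satisfying Assumption~\ref{ass:bounded} such that, over the ball of radius $B$ and for every $\sigma$, $M_n\geq R^2B^2/(4n)$. For this design $W(\sigma^2/n)\leq2\sigma^2$, and the fit $v_i=Y_i$ has in-sample error $\sigma^2$.

(b) There is an absolute constant $c>0$ such that for every $\eta\in(0,1/4]$, some $n,\sigma,P,\pi$ as in Theorem~\ref{thm:bayes} satisfy $\rho>0$ and
\[
M_n(\pi)^{1/2}\geq W\Big(\pi,\frac{\sigma^2}{(1-\eta)n}\Big)^{1/2}+\frac{c\rho}\eta .
\]
\end{proposition}

\begin{proof}
(a) Let $d=2n$, let $X$ be uniform on $\{Ru_j\}$, and give $\theta$ independent symmetric coordinates $\pm B/\sqrt d$.
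With probability at least $1/2$, a new point is absent from the sample, and then $f_\theta$ has posterior variance $R^2B^2/d$ at this point. In the sequence model, the unbiased estimator has risk $d\sigma^2/n$.

(b) Let $s=\lceil\eta^{-2}\rceil$ and $n=sd$. Let $X$ and $\theta$ be independent and uniform on $\{u_j\}$, and define $\sigma$ by $(1-2\eta)s/\sigma^2=2\log d$. Then $R=1$ and $\rho\leq\eta/\sqrt d$. We let $d\to\infty$ with $\eta$ fixed.

In the sequence model, the squared signal-to-noise ratio of the active coordinate is $(1-\eta)s/\sigma^2$, which exceeds $2\log d$ by a fixed factor. The largest observed coordinate identifies $\theta$ with probability tending to one, so the Bayes risk is $o(1/d)$.

In regression, the number $\ell$ of observations of the active coordinate converges in law to a Poisson variable of mean $s$.
Let $p$ be the probability that this variable is less than $(1-2\eta)s$. We have $p\geq e^{-s}$, and $p$ has a positive limit as $\eta\to0$ by the central limit theorem. So $p$ is bounded below by an absolute constant.

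Fix $\ell<(1-2\eta)s$. With probability tending to one, a positive fraction of the coordinates are observed exactly $\ell$ times.
If $\ell\geq1$, the largest standardized sum of responses among the inactive ones is $(1+o(1))\sqrt{2\log d}$ in probability. It exceeds that of the active coordinate with probability tending to one, because the latter has mean $\sqrt\ell/\sigma$, which is smaller than $\sqrt{2\log d}$ by a fixed factor.
In this event some inactive coordinate has at least the posterior weight of the active one, and the same is true if $\ell=0$.
The posterior mean of the active coordinate is then at most $1/2$. Hence $M_n(\pi)\geq(p-o(1))/(4d)$, which proves the claim.
\end{proof}

Theorem~\ref{thm:minimax} needs no logarithm for a known design, nor for the worst unknown design. One might hope that a single estimator attains the bound of setting (i) for all designs at once. This is false, even for a convex parameter set.

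\begin{proposition}
\label{prop:adaptation}
For every $C\geq1$, there is $c>0$ such that the following holds for all large $n$.
Let $d=\lfloor\sqrt n\rfloor$, let $\Theta$ be the unit $\ell_1$ ball of $\R^d$, and let $\sigma=R=B=1$.
For every estimator $\wh f$ that does not depend on the design, there are a design $P$ and $\theta\in\Theta$ with
\[
\E\norm{\wh f-f_\theta}_P^2\geq C\,W_P(1/n)+c\,\frac{\log n}n,
\]
where $W_P$ is the minimax risk over $\Theta$ in the sequence model with design $P$.
\end{proposition}

\begin{proof}
We use a change of measure in the manner of~\cite{bl-constrained}.
Let $L=2C+2$, $c=1/(4eL^2)$ and $s=c\log n$, and assume $s\geq1$.
Let $P_0$ put mass $s/n$ on each $u_l$ and the rest on the origin. For $j\geq1$, obtain $P_j$ from $P_0$ by raising the mass of $u_j$ to $Ls/n$, at the expense of the origin.
Estimating coordinate $j$ without bias and the others by zero shows that $W_{P_j}(1/n)\leq(1+s)/n\leq2s/n$. The zero estimator gives $W_{P_0}(1/n)\leq s/n$.

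Suppose that the conclusion fails. Then the risk is at most $(2C+1)s/n$ under $(P_0,\theta=0)$ and under each $(P_j,\theta=u_j)$. Denote the corresponding expectations by $\E_0$ and $\E_j$.
The first bound provides $j$ with $\E_0\wh f(u_j)^2\leq(2C+1)/d$.

Since $P_j\leq P_0$ away from $u_j$, the likelihood ratio of one observation has second moment at most $1+eL^2s/n$ under $\E_0$. That of the sample has second moment at most $\exp(eL^2s)=n^{1/4}$.
By the Cauchy--Schwarz inequality, $|\E_j\wh f(u_j)|^2\leq(2C+1)n^{1/4}/d\to0$.
The risk under $\E_j$ is therefore at least $(1-o(1))Ls/n$, a contradiction for large $n$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph*{Comments on the bound~\eqref{eq:main}.}
Let $b(\lambda)=\inf_\theta\{\norm{f^*-f_\theta}_P^2+\lambda\norm\theta^2\}$, which is the bias term of~\cite{mr}.
The infimum in~\eqref{eq:main} is at most $(8\,b(\kappa^2R^2/4))^{1/2}$.
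When $m/n$ stays away from $0$ and $1$, the cost of a random design is thus bounded, for every method, by a multiple of the ridge bias term at a penalty of order $R^2/n$.

As a first example, suppose that $\mathrm{Var}(Y|X)\leq\sigma^2$ and let $v$ be the ridge fit with any penalty $\lambda>0$. The fixed-design bias--variance bound and Jensen's inequality give
\[
\mathcal E_{\mathrm{in}}(v)\leq b(\lambda)+\sigma^2\,\tr[(\Sigma+\lambda)^{-1}\Sigma]/m .
\]
The extension of $v$ therefore satisfies a bound of the form obtained in~\cite{mr}, without linearity of $f^*$ and without a factor that diverges as $\lambda\to0$.

As a second example, take any functions $g_1,\dots,g_p$ and let Assumption~\ref{ass:gaussian} hold.
Exponential weights achieve $\mathcal E_{\mathrm{in}}(v)\leq\min_j\norm{g_j-f^*}_P^2+4\sigma^2\log(p)/m$, see~\cite{dt}.
In the resulting prediction bound, $\log p$ is multiplied by the noise variance only, and the $g_j$ need not be bounded.

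The extension step cannot simply be omitted. Let $X$ be uniform on $d=\lceil2n/\log n\rceil$ basis vectors and $Y=0$.
With high probability one of these vectors is absent from the sample. Taken as a parameter, it minimizes the empirical risk over the unit ball and has no in-sample error, yet its prediction error is of order $(\log n)/n$.

\paragraph*{Comments on the bounds~\eqref{eq:transfer} and~\eqref{eq:convex}.}
Inequality~\eqref{eq:transfer} holds for all $\theta$ simultaneously. It therefore carries oracle inequalities and adaptation results for the squared loss from the sequence model to regression with known $P$, and its converse does the same for lower bounds.

Fix $\sigma$, a bounded design $P$, and a bounded convex $\Theta$ whose image in $L^2(P)$ is infinite-dimensional.
This image contains Euclidean balls of every finite dimension, so $nW_n\to\infty$, and~\eqref{eq:convex} yields $M_n/W_n\to1$. No condition on eigenvalues or eigenfunctions is involved.
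An additive term of order $(\log n)/n$ would not give this conclusion. For a ball in the space of the Gaussian kernel on an interval, for instance, $W_n=O(\log n/(n\log\log n))$.

Our results have several limits. They all concern expected errors. The predictor~\eqref{eq:extension} is in general nonlinear in $x$, and is recomputed for each test point. Section~\ref{sec:sequence} requires Gaussian noise and a linear regression function, and Theorem~\ref{thm:transfer} does not provide an algorithm.

\paragraph*{Related work.}
Random-design bounds for ridge regression through matrix concentration~\cite{rudelson,tropp} can be found in~\cite{hkz}, following~\cite{cdv}.
More precise risk formulas are known under stronger assumptions on the design~\cite{cm}; see~\cite{cheng} for other spectral filters.
For general classes, uniform comparisons of empirical and population norms~\cite{gkkw,sst} involve logarithms, or an entropy term multiplied by the squared range of the functions.
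In sampling recovery, logarithms have been removed by selecting points with the Kadison--Singer theorem~\cite{mss,dku}; there, the measure is known and the points are chosen by the user.
Treating the test point symmetrically with the sample, as in~\eqref{eq:extension}, is an idea from~\cite{hlw,fw}, also used in~\cite{mg}.
We are not aware of an earlier conversion of arbitrary fits with leading constant one and no logarithm.

The closest precedent for Theorem~\ref{thm:minimax} is the work of Pathak, Wainwright and Xiao~\cite{pwx}. For ellipsoids and general designs, they characterize the minimax risk up to a constant factor, through the expected trace of a random inverse matrix.
For uniformly bounded classes at a fixed noise level, metric entropy determines minimax rates~\cite{yb}. Exact constants are known for particular smoothness classes and regular designs~\cite{pinsker,efromovich}.

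Asymptotic equivalence with white noise in Le Cam's sense has been proved for various classes and designs~\cite{bl,bclz,reiss,meister,kroll,jmr}, and the use of isometries to link the two models appears in~\cite{reiss}.
Equivalence covers all bounded losses, but it can fail under Assumption~\ref{ass:bounded}: in the example of Proposition~\ref{prop:sharp}(b), $\theta$ can be identified in one model and not in the other.
Our comparison concerns the squared loss only, and holds for every bounded design, sample size and noise level.

On the technical side, Lemma~\ref{lem:sqrt} singles out one summand and averages the others inside an operator function. A similar step appears in the convex-split lemma of quantum information theory~\cite{adj}.
Wasserstein continuity of mutual information and of the minimum mean squared error is studied in~\cite{wv,pw}. Lemma~\ref{lem:mmse} differs in allowing the noise level to move, which gives a bound free of the dimension and of the signal power.

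\appendix
\section{Operator convexity and a duality lemma}
\label{sec:appendix}

We include proofs of the two classical facts used above.

\begin{lemma}
\label{lem:convexity}
For every $z\in\R^d$, the map $S\mapsto\langle S^{-1/2}z,z\rangle$ is convex and nonincreasing on positive definite matrices.
\end{lemma}

\begin{proof}
For $t\geq0$, $\langle(S+t)^{-1}z,z\rangle=\sup_w\{2\langle w,z\rangle-\langle(S+t)w,w\rangle\}$ is a supremum of nonincreasing affine functions of $S$.
The claim follows from $S^{-1/2}=\pi^{-1}\int_0^\infty(S+t)^{-1}t^{-1/2}\,\mathrm dt$.
\end{proof}

\begin{lemma}
\label{lem:duality}
Let $(\mathbb P_\theta)_{\theta\in\Theta}$ be mutually absolutely continuous probability measures, $g$ a map from $\Theta$ to a separable Hilbert space $F$, and $c:\Theta\to[0,\infty]$.
For an $F$-valued estimator $T$, let $r_\theta(T)=\E_\theta\norm{T-g(\theta)}^2$.
If $\inf_T\int r_\theta(T)\,\mathrm d\pi\leq\int c\,\mathrm d\pi$ for every finitely supported prior $\pi$, then some $T$ satisfies $r_\theta(T)\leq c(\theta)$ for all $\theta$.
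\end{lemma}

\begin{proof}
Discard the parameters at which $c$ is infinite. If none remains, there is nothing to prove; otherwise fix a remaining one, $\theta_0$.
For $\eps>0$, the set
\[
C_{\theta,\eps}=\{T\in L^2(\mathbb P_{\theta_0};F):r_\theta(T)\leq c(\theta)+\eps\}
\]
is convex. It is closed, by Fatou's lemma along almost surely convergent subsequences, and hence weakly closed.
The set $C_{\theta_0,1}$ is also bounded, and hence weakly compact.
It thus suffices to show that $\bigcap_{\theta\in\Theta'}C_{\theta,\eps}\neq\emptyset$ for every $\eps>0$ and every finite $\Theta'\ni\theta_0$.

Suppose not. The vectors of $\R^{\Theta'}$ that dominate the risk vector of some estimator form a nonempty convex set, which is then disjoint from the open convex set $\{y:y_\theta<c(\theta)+\eps\text{ for all }\theta\in\Theta'\}$.
Separating the two sets gives a prior $\pi$ on $\Theta'$ with $\int r_\theta(T)\,\mathrm d\pi\geq\int c\,\mathrm d\pi+\eps$ for every $T$ of finite risk on $\Theta'$.
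This applies to the posterior mean under $\pi$, which is bounded, and contradicts the hypothesis.
\end{proof}

\end{document}
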